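# Sharp Finite-Time Comparisons of Greedy and Explorative Strategies in One-Armed Bandits with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from its own actions must decide how much reward to give up for information. For the one-armed bandit with a single Gaussian covariate and Gaussian noise, Sykulski (2009) proved that the greedy strategy has higher expected reward than every ϵ-greedy strategy at every time-step. We extend this theorem to centred Gaussian covariates of any dimension and to arbitrary independent symmetric noise, and we find the exact margin. The ϵ-greedy strategy earns at most $1-\epsilon^2$ times the greedy reward, and at most $(1-\epsilon)\sqrt{1+\epsilon}$ times if the noise is Gaussian. For general symmetric covariates in dimension $p$ with Gaussian noise, the factor is $(1-\epsilon)(1+\epsilon)^p$, so exploration can win when $p\ge2$. It can do so only during the first $O(\kappa p)$ steps, where $\kappa$ is the kurtosis of the covariate, and this order is attained. Finally, in the Gaussian model no exploration schedule fixed in advance multiplies the cumulative reward by more than $\sqrt{8/7}$. All four factors are best possible in every dimension.

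## Contents

1. Introduction
2. Background
3. One-Armed Bandits with Symmetric Covariates
4. Conclusions and Future Work

Bibliography; Appendices I–IV

# Chapter 1: Introduction

Many repeated decisions set a familiar option against an untested one. A doctor, for example, examines a patient and then prescribes either the standard drug or a new one, and learns about the new drug only by prescribing it. The one-armed bandit with covariates models this situation. A *greedy* agent always takes the option that currently looks better. An *ϵ-greedy* agent overrides this choice with probability $\epsilon$ and takes the untested option.

The override has a real benefit here, since it can double the rate at which data arrive. Nevertheless, Theorem 4.1 of [Sykulski, 2009] shows that it lowers the expected reward at every time-step when the covariate is one-dimensional and both covariate and noise are Gaussian. The proof depends on a convexity property of the t-distribution. That report leaves the $p$-dimensional problem for future work.

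In this work we solve the $p$-dimensional problem for symmetric covariates. We show that the comparison is governed by the total loss in reward caused by deleting each past observation in turn. This quantity can be bounded without a formula for the reward, so the method also reaches non-Gaussian noise and covariates. It gives strict monotonicity in $\epsilon$ and the best possible constants, and it shows where the theorem stops being true. We then allow the exploration rate to vary over time, and prove that in the Gaussian model even a perfectly tuned schedule gains less than 7% over the greedy strategy.

Chapter 2 reviews earlier work. Chapter 3 contains the results, with supporting proofs in the appendices. Chapter 4 concludes.

# Chapter 2: Background

Section 2.1 covers the one-armed problem, and Section 2.2 covers results on greedy strategies in other bandit models with covariates.

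## 2.1 The One-Armed Problem

The **one-armed bandit with covariates** goes back to [Woodroofe, 1979] and [Sarkar, 1991], where myopic play is shown to be asymptotically optimal in Bayesian formulations. Minimax regret rates were found in [Goldenshluger and Zeevi, 2009] using modifications of the myopic rule.

The closest work to ours is the **finite-time analysis** of [Sykulski, 2009, Chapter 4]. We take from it the model and a key observation, made there for $p=1$: by symmetry, greedy selection does not distort the law of the estimate, and the number of pulls is binomial. The same report shows numerically that the **ϵ-first strategy**, which explores only at the start, can beat the greedy strategy.

Further properties of ϵ-first, and an on-line tuning algorithm, appear in [Sykulski et al., 2010; Sykulski, 2011]. We have not compared our statements with the full texts of these two works, and we claim no priority for the description of the best ϵ-first length when $p=1$.

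## 2.2 Greedy Strategies in Other Models

**Regret bounds** for greedy strategies are known when the covariates are sufficiently diverse [Kannan et al., 2018; Bastani et al., 2021; Kim and Oh, 2024]. These cover several unknown arms and need not assume symmetry. They control the order of the regret, and so do not rank two strategies on a given problem at a given time.

**Direct comparisons** are available in Bayesian settings. In [Raghavan et al., 2023], batched greedy strategies nearly match any competitor, up to polylogarithmic factors and a rescaling of time. In [Singhvi et al., 2026], greedy selection among Gaussian candidate arms is optimal to first order as the dimension grows. In that model all strategies learn at the same leading rate, which is not the case in the one-armed problem.

**Exploration schedules** are optimised numerically in [Che et al., 2025], under the assumption that only explorative pulls are used for learning.

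## 2.3 Summary

We know of no extension of the exact comparison in [Sykulski, 2009] beyond its one-dimensional Gaussian model. The comparisons below hold for each fixed parameter value and have no error terms.

# Chapter 3: One-Armed Bandits with Symmetric Covariates

Section 3.1 sets out the model, and Section 3.2 expresses the reward through the probability of error. Section 3.3 proves the main theorem, and Section 3.4 shows that it is sharp. Section 3.5 treats time-varying exploration.

## 3.1 The Framework

At time $t$ the agent observes $x_t\in\mathbb R^p$ and pulls one of two arms, with rewards
$$r_A(t)=\alpha^\top x_t+\eta_t,\qquad r_B(t)=\beta^\top x_t+\omega_t .$$
The vector $\beta$ is known, and $\theta=\alpha-\beta\neq0$ is unknown. A pull of A thus reveals $y_t=\theta^\top x_t+\eta_t$. We make two standing assumptions.

1. The $x_t$ are i.i.d. copies of a vector $x$ that has the same law as $-x$. Also $\mathrm E|x|<\infty$, and $\Pr(u^\top x=0)=0$ for every $u\ne0$.
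2. The $\eta_t$ are independent of each other and of the covariates, and each is symmetric about zero. They need not be identically distributed, and need have no density or moments.

*Gaussian covariates* means $x\sim\mathcal N(0,\Sigma)$ with any positive definite $\Sigma$. *Gaussian noise* means that the $\eta_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The noise is *unimodal* if each $\eta_t$ is a mixture of a point mass at zero and a density that is non-increasing in distance from zero. The covariates have *kurtosis at most* $\kappa$, where $\kappa>1$, if
$$\mathrm E(u^\top x)^4\le\kappa\,\big(\mathrm E(u^\top x)^2\big)^2<\infty\quad\text{for all }u.$$

Arm A is pulled at the $p$ initial times $1-p,\dots,0$, the fewest that determine a least squares estimate. At time $t\ge1$, let $\hat\theta_t$ be the least squares estimate from all earlier pulls of A. With probability $\epsilon_t$ the agent pulls A. Otherwise it pulls A if $\hat\theta_t^\top x_t>0$ and B if $\hat\theta_t^\top x_t<0$, breaking ties with a fair coin. The *schedule* $(\epsilon_t)$ is fixed before play. The ϵ-greedy strategy has $\epsilon_t\equiv\epsilon$.

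The *expected reward* $r_t$ is the expectation of the noise-free reward, $\alpha^\top x_t$ or $\beta^\top x_t$, of the arm pulled. This is the usual expected reward whenever the noise terms have mean zero. For ϵ-greedy we write $r_t(\epsilon)$. The model of [Sykulski, 2009] is the case $p=1$ with Gaussian covariates and Gaussian noise.

## 3.2 The Probability of Error

Fix a finite set $S$ of positive times, and put
$$\bar S=S\cup\{1-p,\dots,0\},\qquad j=|S|,\qquad k=p+j .$$
The estimate based on this non-random set of times is
$$\hat\theta_S=M_S^{-1}\sum_{s\in\bar S}x_sy_s,\qquad M_S=\sum_{s\in\bar S}x_sx_s^\top .$$
For fixed $x$ with $\theta^\top x\ne0$, the probability of error $F(S,x)$ is the probability that the greedy rule based on $\hat\theta_S$ picks the worse arm at $x$. Define
$$D(S,x)=1-2F(S,x),\qquad V(S)=\tfrac12\,\mathrm E\big[\,|\theta^\top x|\,D(S,x)\big].\tag{3.1}$$

**Lemma 3.1** *Under any schedule, $r_t=(1-\epsilon_t)\,\mathrm E\,V(S)$, where the random set $S$ contains each $s\in\{1,\dots,t-1\}$ independently with probability $q_s=(1+\epsilon_s)/2$.*

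The proof is in Appendix I, together with the derivations of the formulae that follow.

The prediction error $e=(\hat\theta_S-\theta)^\top x$ is symmetric. If the covariates are Gaussian or the noise is unimodal, it has no atoms away from zero, and
$$D(S,x)=\Pr\big(|e|<|\theta^\top x|\big)>0.\tag{3.2}$$

Let $\psi(y)=2\Phi(y)-1$, where $\Phi$ is the standard normal distribution function. This is concave on $[0,\infty)$, with $\psi(0)=0$. For Gaussian noise, with $u=x/|x|$,
$$D(S,x)=\mathrm E\,g(\Lambda_S),\qquad \Lambda_S=\frac1{u^\top M_S^{-1}u},\qquad g(y)=\psi\Big(\frac{|\theta^\top u|\sqrt y}{\sigma}\Big).\tag{3.3}$$

For Gaussian covariates, let $\xi=|\theta^\top x|/\sqrt{x^\top\Sigma^{-1}x}$. Let $G_k(y)=\Pr(|U_k|<y)$, where $U_k$ is one coordinate of a uniform unit vector in $\mathbb R^k$, and set $G_k(\infty)=1$. Then
$$D(S,x)=\mathrm E\,G_k\big(\xi\chi_{j+1}/|\eta_{\bar S}|\big).\tag{3.4}$$
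Here $|\eta_{\bar S}|$ is the Euclidean norm of $(\eta_s)_{s\in\bar S}$, and $\chi_d$ is an independent chi variable with $d$ degrees of freedom. If the noise is also Gaussian, then
$$D(S,x)=\mathrm E\,\psi\big(\xi\chi_{j+1}/\sigma\big).\tag{3.5}$$

When $V(S)$ depends only on $j$, we call it $v_j$. For Gaussian noise $v_j$ is non-decreasing, because $\Lambda_S$ grows with $S$.

## 3.3 The ϵ-greedy Strategy

Exploration multiplies the reward by $1-\epsilon$ and the sampling rate by $1+\epsilon$. The main theorem bounds what the second factor is worth.

**Theorem 3.2** *Under the standing assumptions, let $\gamma$ be given by any row of the following table, in which $C_\gamma$ depends only on $\gamma$.*

| Case | Covariates | Noise | Dimension | Times | $\gamma$ |
|---|---|---|---|---|---|
| (a) | Gaussian | Gaussian | any | all | $1/2$ |
| (b) | Gaussian | any | any | all | $1$ |
| (c) | any | unimodal | $p=1$ | all | $1$ |
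| (d) | any | Gaussian | any | all | $p$ |
| (e) | kurtosis at most $\kappa$ | Gaussian | any | $t\ge C_\gamma\kappa p$ | any value in $(1/2,1]$ |

*Then $r_t(\epsilon)/\big((1-\epsilon)(1+\epsilon)^\gamma\big)$ is positive and non-increasing in $\epsilon\in[0,1)$. In particular,*
$$r_t(\epsilon)\le(1-\epsilon)(1+\epsilon)^\gamma\,r_t(0)\qquad\text{for all }0\le\epsilon\le1.\tag{3.6}$$
*In cases (a), (b), (c) and (e), $r_t(\epsilon)$ is strictly decreasing on $[0,1]$.*

**Proof** Put $q=(1+\epsilon)/2$. By Lemma 3.1,
$$r_t(\epsilon)=(1-\epsilon)W(q),\qquad W(q)=\sum_{S\subseteq\{1,\dots,t-1\}}q^{|S|}(1-q)^{t-1-|S|}V(S),$$
and $W>0$ by (3.2). We must show that $q^{-\gamma}W(q)$ is non-increasing on $[1/2,1)$, that is, $qW'(q)\le\gamma W(q)$.

We use the differentiation formula of [Margulis, 1974; Russo, 1981]. If each time $i$ has its own inclusion probability $q_i$, then $W$ is affine in $q_i$, and
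$$q_i\frac{\partial W}{\partial q_i}=\mathrm E\big[\mathbf 1\{i\in S\}\big(V(S)-V(S\setminus i)\big)\big].$$
Summing over $i$ gives
$$qW'(q)=\mathrm E\,\Delta(S),\qquad \Delta(S)=\sum_{i\in S}\big(V(S)-V(S\setminus i)\big).\tag{3.7}$$
Three lemmas, proved in Appendix II, bound $\Delta$.

**Lemma 3.3** *For every $S$, $\Delta(S)\le V(S)/2$ in case (a), and $\Delta(S)\le V(S)$ in case (b).*

**Lemma 3.4** *For every $S$, $\Delta(S)\le pV(S)$ in cases (c) and (d).*

**Lemma 3.5** *In case (e) there are constants $\tau\in(0,\gamma)$ and $C'\ge1$, depending only on $\gamma$, such that $\Delta(S)\le(\gamma-\tau)V(S)$ whenever $|S|\ge C'\kappa p$.*

Cases (a)–(d) follow by inserting Lemmas 3.3 and 3.4 into (3.7).

For case (e), let $J=|S|$ and $j_0=C'\kappa p$. Lemmas 3.4 and 3.5 give
$$qW'(q)\le(\gamma-\tau)\,\mathrm E v_J+p\,\mathrm E\big[v_J\mathbf 1\{J<j_0\}\big]\le\big(\gamma-\tau+p\Pr(J<j_0)\big)W(q).$$
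The second step holds because $v_j$ is non-decreasing. Now $J$ is binomial with mean at least $(t-1)/2$. If $t-1\ge4j_0$, Hoeffding's inequality gives $\Pr(J<j_0)\le e^{-(t-1)/8}$. Hence $p\Pr(J<j_0)\le\tau$ for all $t\ge C_\gamma\kappa p$, once $C_\gamma$ is large enough.

Finally, $r_t(1)=0$, and $(1-\epsilon)(1+\epsilon)^\gamma$ is strictly decreasing on $[0,1]$ when $\gamma\le1$. This gives the last assertion. □

Each of the cases (a)–(d) contains Theorem 4.1 of [Sykulski, 2009]. In these cases (3.6) can be summed over $t$, so it also holds for cumulative reward. The threshold in case (e) is independent of $\theta$, $\sigma$ and $\epsilon$.

## 3.4 Sharpness of the Bounds

For $p\ge2$, the factor in case (d) exceeds one when $\epsilon$ is small. The next theorem shows that exploration really can win in this case.

**Theorem 3.6**

1. *In each of cases (a)–(d), fix an admissible $p$ and $\epsilon\in(0,1)$. The supremum of $r_t(\epsilon)/r_t(0)$ over problems and times is exactly $(1-\epsilon)(1+\epsilon)^\gamma$.*
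2. *For every $p\ge2$ and $\kappa\ge384$, there is a problem with Gaussian noise and kurtosis at most $\kappa$ in which $r_t(\epsilon)>r_t(0)$ at $t=\lfloor\kappa p/16\rfloor+1$, for some $\epsilon$. Thus the order $\kappa p$ in case (e) is optimal.*
3. *Symmetry of the noise cannot be dropped from case (b). For $p=1$ and every $\epsilon\in(0,1)$, there is bounded i.i.d. noise of mean zero for which $r_2(\epsilon)>r_2(0)$.*

**Proof** Write $\mu_d=\mathrm E\chi_d$ and $\mu_0=0$. Then $\mu_d\le\sqrt d$ and $\mu_d\sim\sqrt d$. Let $c=\mathrm E[|\theta^\top x|\xi]/\sqrt{2\pi}$, which is finite because $\xi$ is bounded.

*Case (a).* By (3.5) and dominated convergence, $\sigma v_j\to c\mu_{j+1}$ as $\sigma\to\infty$. For $J\sim\mathrm{Bin}(t-1,q)$, bounded convergence gives $\mathrm E\mu_{J+1}/\sqrt t\to\sqrt q$. Letting first $\sigma$ and then $t$ tend to infinity, we obtain $W(q)/W(1/2)\to\sqrt{1+\epsilon}$.

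*Case (b).* Take $\eta_0=\pm\sigma$ with equal probabilities, and all other noise terms zero. The ratio $G_k(y)/y$ is bounded and tends to $\sqrt{2/\pi}\,\mu_{k-1}$ as $y\to0$. This follows from (A-3) in Appendix II for $k\ge2$, and is immediate for $k=1$. By (3.4), $\sigma v_j\to c\mu_{p+j-1}\mu_{j+1}$, which is asymptotic to $cj$. The same two limits now give $W(q)/W(1/2)\to1+\epsilon$.

*Cases (c) and (d).* Take Gaussian noise, which is unimodal. Let $x=\zeta\tilde x$, where $\tilde x\sim\mathcal N(0,I_p)$ and the independent scalar $\zeta$ equals $1$ with probability $a\le1/2$ and $\delta>0$ otherwise. Appendix III shows that, for $n=t-1\ge3p$,
$$\lim_{\delta\to0}\frac{r_t(\epsilon)}{r_t(0)}\ge(1-\epsilon)(1+\epsilon)^{p(1-3p/n)}(1-\epsilon a)^n.\tag{3.8}$$
Letting $a\to0$ and then $n\to\infty$ completes part 1.

*Part 2.* Use the same covariates with $a=4/\kappa$ and $n=\lfloor\kappa p/16\rfloor\ge24p$. As $\delta\to0$, the kurtosis tends to $3/a<\kappa$. The right side of (3.8) equals one at $\epsilon=0$, and its derivative there is at least $-1+7p/8-p/4>0$. Choose $\epsilon$ small and then $\delta$ small.

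*Part 3.* Let $x\sim\mathcal N(0,1)$ and $\theta>0$. For any noise law, symmetry of $x_2$ gives
$$r_2(\epsilon)=\frac{\theta}{\sqrt{2\pi}}(1-\epsilon)\big((1-\epsilon)s_g+\epsilon s_e\big).$$
Here $s_g$ and $s_e$ are the values of $\mathrm E\,\mathrm{sgn}\,\hat\theta_2$ when step 1 is greedy and explorative, respectively.

First take $\eta_t\equiv1$. On the event $\max(|x_0|,|x_1|)<1/\theta$, each $x_sy_s=x_s(1+\theta x_s)$ has the sign of $x_s$. A greedy step then pulls A only if $x_1$ has the sign of $x_0$, so $\mathrm{sgn}\,\hat\theta_2=\mathrm{sgn}\,x_0$. This has mean zero on the event. Hence $s_g=o(\theta)$ as $\theta\to0$. On the other hand,
$$s_e=\Pr\big(|x_0+x_1|<\theta(x_0^2+x_1^2)\big)\ge\Pr\big(|x_0+x_1|<\theta/2\big)\Pr\big(|x_0-x_1|>1\big),$$
and this lower bound is of order $\theta$. So $r_2(\epsilon)>r_2(0)$ for small $\theta$.

Now move probability $\nu$ from $1$ to $-(1-\nu)/\nu$. The noise has mean zero, and $s_g$ and $s_e$ change by at most $4\nu$. The strict inequality persists for small $\nu$. □

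## 3.5 The ϵ-first Strategy

A well-chosen time-varying schedule can beat the greedy strategy in cumulative reward. We now find the largest possible gain when covariates and noise are Gaussian. The schedule may depend on $\theta$, $\Sigma$, $\sigma$ and the horizon $T$.

Let $R_m=\sum_{t=1}^Tr_t$ for the ϵ-first schedule with $\epsilon_t=1$ for $t\le m$ and $\epsilon_t=0$ afterwards. Thus $R_0$ is the greedy reward. Let $Z_n\sim\mathrm{Bin}(n,1/2)$, and let $v_\infty=\frac12\mathrm E|\theta^\top x|$.

**Theorem 3.7** *Suppose the covariates and noise are Gaussian.*

1. *The cumulative reward is maximised over all schedules by ϵ-first with length*
$$m^*=\min\big\{m\in\{0,\dots,T-1\}:\ \mathrm E\,v_{m+Z_{T-m-1}}\le2v_m\big\}.$$
*We have $m^*\le\lceil(T-4)/7\rceil$ for all $T$, and $m^*=\min\{m:2v_m\ge v_\infty\}$ for all large $T$.*
2. *Every schedule satisfies $\sum_{t=1}^Tr_t\le\sqrt{8/7}\,R_0$. The constant is best possible for each $p$.*

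**Proof** We need two lemmas, proved in Appendix IV.

**Lemma 3.8** *The sequence $v_j$ is concave and increases to $v_\infty$. Both $v_j/\sqrt{2j+1}$ and $v_j/\big((j+1)^{3/2}-j^{3/2}\big)$ are non-increasing.*

**Lemma 3.9** *For $0\le m\le T$,*
$$\frac{R_m}{R_0}\le\frac{\mathrm E(m+Z_{T-m})^{3/2}-m^{3/2}}{\mathrm E Z_T^{3/2}}.$$

By Lemma 3.1, the cumulative reward is affine in each $\epsilon_t$, so some optimal schedule lies in $\{0,1\}^T$. Suppose $(\epsilon_t,\epsilon_{t+1})=(0,1)$, and let $J$ count the pulls of A at times $1,\dots,t-1$. Exchanging the two entries raises their joint reward from $\mathrm Ev_J$ to $\mathrm Ev_{J+1}$ and leaves every other reward unchanged. Hence some ϵ-first schedule is optimal.

Let $H(n)=\sum_{j=0}^{n-1}v_j$. A greedy step taken with count $j$ earns $v_j$ on average, and raises $H$ of the count by $v_j$ with probability $1/2$. Therefore
$$R_m=2\,\mathrm EH(m+Z_{T-m})-2H(m).\tag{3.9}$$
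Splitting one Bernoulli term off $Z_{T-m}$ gives
$$R_{m+1}-R_m=\mathrm E\,v_{m+Z_{T-m-1}}-2v_m.$$
For $m\le T-2$ and $Z=Z_{T-m-2}$, the same splitting and the concavity of $v_j$ give
$$R_{m+2}-2R_{m+1}+R_m=\tfrac12\mathrm E(v_{m+Z+1}-v_{m+Z})-2(v_{m+1}-v_m)\le0.$$
So $R_m$ is concave in $m$, and $m^*$ maximises it.

By Lemma 3.8 and Jensen's inequality,
$$\mathrm E\,v_{m+Z_{T-m-1}}\le v_m\sqrt{\frac{T+m}{2m+1}},$$
which is at most $2v_m$ when $7m\ge T-4$. For fixed $m$, the left side increases to $v_\infty$ as $T\to\infty$. This proves part 1.

For part 2, write $Z_T=Z_{T-m}+Z'_m$ with independent binomial terms. Then $m+Z_{T-m}=\mathrm E[Z_T+m/2\mid Z_{T-m}]$, so Jensen's inequality gives
$$\mathrm E(m+Z_{T-m})^{3/2}\le\mathrm E(Z_T+m/2)^{3/2}.$$
For $y\ge0$, convexity also gives
$$\Big(y+\frac m2\Big)^{3/2}=\Big(\frac78\cdot\frac{8y}7+\frac18\cdot4m\Big)^{3/2}\le\sqrt{\frac87}\,y^{3/2}+m^{3/2}.$$
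Together with Lemma 3.9, these show that $R_m\le\sqrt{8/7}\,R_0$ for every $m$.

For sharpness, let $\sigma\to\infty$. As in Theorem 3.6, $v_j$ becomes proportional to $\mu_{j+1}$, whose partial sums are asymptotic to $\frac23n^{3/2}$. Then take $m=\lfloor T/7\rfloor$ and let $T\to\infty$ in (3.9):
$$\frac{R_m}{R_0}\to\frac{(4/7)^{3/2}-(1/7)^{3/2}}{(1/2)^{3/2}}=\sqrt{\frac87}.\qquad\square$$

For $p=1$ with covariate variance $\sigma_x^2$, the estimation error after one pull is Cauchy, so $v_0/v_\infty=\frac2\pi\arctan(|\theta|\sigma_x/\sigma)$. The greedy strategy is therefore an optimal schedule at every horizon exactly when $|\theta|\sigma_x\ge\sigma$.

## 3.6 Summary

With Gaussian covariates, raising a constant exploration rate lowers the reward at every time, in every dimension and under all independent symmetric noise. With Gaussian noise and other symmetric covariates, the same holds after order $\kappa p$ steps, and can fail earlier if $p\ge2$. In the Gaussian model, the best schedule explores for a number of steps that stays bounded as the horizon grows, and gains at most a factor $\sqrt{8/7}$.

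# Chapter 4: Conclusions and Future Work

## 4.1 Conclusions

The advantage of greedy play found in [Sykulski, 2009] depends neither on the covariate being one-dimensional nor on the noise being Gaussian. It holds whenever the losses from deleting single observations add up to no more than the value of the whole sample. Bounding these losses gave sharp ratios in four classes of problems, and the sharp order of the time needed in a fifth.

## 4.2 Future Work

Our results do not cover an intercept, and the theorem would need a different form there. If $\theta^\top\mathrm Ex>0$ and the noise is very large, the first greedy choice is nearly a coin toss, and always pulling A does better. Theorem 3.7 also does not cover exploration that reacts to observed rewards or to the current covariate. The best constant for such strategies remains to be found, as does the best value of $C_\gamma$.

# Appendix I

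**Proof of Lemma 3.1:** Let $a_t$ indicate a pull of A, and let $z_t=(x_tx_t^\top,x_ty_t)$, defined whether or not A is pulled. Given the past and $(x_t,\eta_t)$, the probability that $a_t=1$ is
$$q_t+\tfrac12(1-\epsilon_t)\,\mathrm{sgn}(\hat\theta_t^\top x_t).$$
The map $(x_t,\eta_t)\mapsto(-x_t,-\eta_t)$ preserves the conditional law given the past, fixes $z_t$, and reverses the sign in this expression. Hence $\mathrm E[a_tf(z_t)\mid\text{past}]=q_t\mathrm Ef(z_t)$ for every bounded measurable $f$.

It follows that $(a_t,z_t)$ is independent of the past and has independent components. So the $a_t$ are independent Bernoulli$(q_t)$ variables, independent of the whole sequence $(z_t)$. Since $\hat\theta_S$ is a function of that sequence, conditioning on $\{1\le s<t:a_s=1\}=S$ gives $\hat\theta_t$ the law of $\hat\theta_S$. Finally, $\mathrm Ex_t=0$, so
$$r_t=\mathrm E[a_t\theta^\top x_t]=\tfrac12(1-\epsilon_t)\,\mathrm E\big[\theta^\top x_t\,\mathrm{sgn}(\hat\theta_t^\top x_t)\big]=(1-\epsilon_t)\,\mathrm EV(S).\qquad\square$$

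**Derivation of (3.2)–(3.5):** Let $X$ be the $k\times p$ matrix with rows $x_s^\top$, $s\in\bar S$. Then
$$e=b^\top\eta_{\bar S},\qquad b=X(X^\top X)^{-1}x,\qquad |b|^2=x^\top M_S^{-1}x.$$
Thus $e$ is symmetric. If it has no atoms away from zero, then $F(S,x)=\Pr(e>|\theta^\top x|)$, which gives the identity in (3.2).

By Wintner's theorem, a sum of independent symmetric unimodal variables is symmetric and unimodal [Dharmadhikari and Joag-Dev, 1988, Chapter 1]. So for unimodal noise, $e$ given $X$ has no atoms away from zero and gives positive mass to every neighbourhood of zero. For Gaussian noise, $e$ given $X$ is $\mathcal N(0,\sigma^2|b|^2)$, which yields (3.3).

For Gaussian covariates, $OX$ has the law of $X$ for every orthogonal $k\times k$ matrix $O$. This substitution sends $b$ to $Ob$, so $b/|b|$ is uniform and independent of $|b|$. Also $M_S$ is Wishart with $k$ degrees of freedom, so
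$$\frac{x^\top\Sigma^{-1}x}{x^\top M_S^{-1}x}\sim\chi^2_{k-p+1}$$
[Muirhead, 1982, Theorem 3.2.12]. Hence $e$ has the law of $\sqrt{x^\top\Sigma^{-1}x}\,|\eta_{\bar S}|\,U_k/\chi_{j+1}$, with independent factors. This gives (3.2) and (3.4). Inserting the Wishart identity into (3.3) gives (3.5).

# Appendix II

**Facts about chi variables:** The density $f_d$ of $\chi_d$ satisfies $yf_d(y)=\mu_df_{d+1}(y)$. Hence $\mu_d\mu_{d+1}=\mathrm E\chi_d^2=d$, and
$$\mathrm EG(\chi_d)/\mu_d=\mathrm E\big[G(\chi_{d+1})/\chi_{d+1}\big].$$
If $G\ge0$ is concave on $[0,\infty)$, then $G(y)/y$ is non-increasing. Since $\chi_d$ increases stochastically with $d$, we obtain
$$\mathrm EG(\chi_{d+1})\le\frac{\mu_{d+1}}{\mu_d}\,\mathrm EG(\chi_d).\tag{A-1}$$

Next let $c_d=\mu_d^4(2d+1)/\big(d^2(2d-1)\big)$, which tends to $1$. Using $\mu_{d+2}=\mu_d(d+1)/d$ and writing $s=d+1$,
$$\frac{c_{d+2}}{c_d}=\frac{s^4(4s^2-9)}{(s^2-1)^2(4s^2-1)}=\frac{4s^6-9s^4}{4s^6-9s^4+6s^2-1}<1.$$
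So $c_d\ge1$, which says that
$$\frac{\mu_d}{\mu_{d+1}}=\frac{\mu_d^2}{d}\ge\sqrt{\frac{2d-1}{2d+1}}\ge1-\frac1{2d}.\tag{A-2}$$
In particular, $\mu_{d+1}^4\ge(d+\frac12)^2>d(d+1)=\mu_d\mu_{d+1}^2\mu_{d+2}$. Therefore $\mu_{d+1}/\mu_d$ decreases in $d\ge1$.

**Proof of Lemma 3.3:** In case (a), (3.5), (A-1) and (A-2) give, for $j\ge1$,
$$v_{j-1}\ge\sqrt{\frac{2j-1}{2j+1}}\,v_j\ge\Big(1-\frac1{2j}\Big)v_j .$$
Hence $\Delta(S)=j(v_j-v_{j-1})\le v_j/2$.

In case (b), it suffices to prove $D(S\setminus i,x)\ge(1-1/j)D(S,x)$ for each $i\in S$. This is trivial for $j=1$, so let $j\ge2$, and thus $k\ge3$. For $l\ge2$, the density of $|U_l|$ is
$$G_l'(y)=\sqrt{2/\pi}\;\mu_{l-1}(1-y^2)^{(l-3)/2},\qquad0<y<1.\tag{A-3}$$
It follows that $G_k$ is concave on $[0,\infty)$, and that $G_k\le(\mu_{k-1}/\mu_{k-2})G_{k-1}$. Since $k-2\ge j-1$, this last ratio is at most $\mu_j/\mu_{j-1}$. By (A-1), for every $\rho>0$,
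$$\mathrm EG_k(\rho\chi_{j+1})\le\frac{\mu_{j+1}}{\mu_j}\cdot\frac{\mu_j}{\mu_{j-1}}\,\mathrm EG_{k-1}(\rho\chi_j)=\frac j{j-1}\,\mathrm EG_{k-1}(\rho\chi_j).$$
The inequality also holds for $\rho=\infty$.

Condition on the noise and take $\rho=\xi/|\eta_{\bar S}|$. Deleting $\eta_i$ can only increase $\rho$, and $G_{k-1}$ is non-decreasing. By (3.4), $D(S,x)\le\frac j{j-1}D(S\setminus i,x)$. □

**Proof of Lemma 3.4:** Let $j\ge1$. We use the leverages $h_i=x_i^\top M_S^{-1}x_i$, a standard tool for leave-one-out arguments in least squares (see, for example, [Mourtada, 2022]). They satisfy $\sum_{i\in\bar S}h_i=p$. They lie in $[0,1)$ almost surely, because any $p$ covariates are linearly independent.

In case (d), the Cauchy–Schwarz inequality gives $x_ix_i^\top\preceq h_iM_S$. Let $\Lambda_{-i}$ be the value of $\Lambda_S$ after deleting observation $i\in\bar S$. Then $\Lambda_{-i}\ge(1-h_i)\Lambda_S$. The function $g$ is increasing and concave with $g(0)=0$, so
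$$0\le g(\Lambda_S)-g(\Lambda_{-i})\le h_i\,g(\Lambda_S).\tag{A-4}$$
Sum over $i\in S$ and apply (3.3) and (3.1).

In case (c), condition on the covariates. Put $Y=\sum_{s\in\bar S}x_s\eta_s$ and $Y_{-i}=Y-x_i\eta_i$. The event in (3.2) is $|Y|<y$, where $y=|\theta|M_S$. For $S\setminus i$ it is $|Y_{-i}|<(1-h_i)y$.

By Wintner's theorem, $Y_{-i}$ is symmetric and unimodal. So $\Pr(|Y_{-i}|<y)$ is concave in $y>0$, and shifting the interval $(-y,y)$ cannot increase its probability. As $\eta_i$ is independent of $Y_{-i}$,
$$\Pr\big(|Y_{-i}|<(1-h_i)y\big)\ge(1-h_i)\Pr(|Y_{-i}|<y)\ge(1-h_i)\Pr(|Y|<y).$$
Sum over $i\in S$ and take expectations. □

**Proof of Lemma 3.5:** An invertible linear change of coordinates alters neither least squares predictions nor kurtosis, so assume $\mathrm Exx^\top=I_p$. We use Theorem 3.1 of [Oliveira, 2013]: for $n$ i.i.d. copies of such a vector with kurtosis at most $\kappa$, and for $s>0$,
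$$\Pr\Big(\frac1n\sum_{l=1}^nx_lx_l^\top\succeq\Big(1-7\sqrt{\kappa(p+2s)/n}\Big)I_p\Big)\ge1-2e^{-s}.\tag{A-5}$$

Choose an integer $L\ge4$ so large that $\lambda=(1-2/L)^2$ satisfies $1/(2\lambda)<\gamma$. Then $\lambda>1/2$. Define $\tau>0$ by $1/(2\lambda)=\gamma-2\tau$. For $i\in\bar S$, let $\mathcal E_i$ be the event that
$$M_{-i}:=M_S-x_ix_i^\top\succeq\lambda kI_p .$$
Let $\mathcal E=\bigcap_i\mathcal E_i$ and $\pi_k=\Pr(\mathcal E^c)$.

*The probability of failure.* Suppose $k\ge49L^2\kappa p$, and split $\bar S$ into $L$ blocks of size at most $2k/L$. The complement of each block has $n\ge(1-2/L)k\ge k/2$ elements. Apply (A-5) to each complement with $s=k/(98L^2\kappa)$, for which $7\sqrt{\kappa(p+2s)/n}\le2/L$. Every set $\bar S\setminus i$ contains one of these complements, so
$$\pi_k\le2L\exp\big(-k/(98L^2\kappa)\big).$$
We can therefore choose $C'$, depending only on $\gamma$, such that $k\ge C'\kappa p$ implies
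$$\pi_k\le\tfrac14,\qquad 2p\sqrt{2\pi_k}\le\tau.\tag{A-6}$$

Fix $x$, and write $D=D(S,x)$ and $\Lambda=\Lambda_S$. The terms in (A-4) are non-negative, so it suffices to show that
$$\sum_{i\in\bar S}\mathrm E\big[g(\Lambda)-g(\Lambda_{-i})\big]\le(\gamma-\tau)D.$$
We split the $i$th term according to whether $\mathcal E_i$ occurs. We use two facts. First, $\Lambda=\min\{w^\top M_Sw:w^\top u=1\}$. Second, concavity of $\psi$ gives $g(\rho y)\le\sqrt\rho\,g(y)$ for $\rho\ge1$.

*On $\mathcal E_i$.* Condition on all covariates except $x_i$, which determines $\mathcal E_i$. Let $w$ be the minimiser for $\Lambda_{-i}$. Then $\Lambda\le\Lambda_{-i}+(w^\top x_i)^2$. The last term has conditional mean $|w|^2$, which is at most $\Lambda_{-i}/(\lambda k)$ on $\mathcal E_i$. By Jensen's inequality, the conditional mean of $g(\Lambda)$ is at most
$$g\Big(\Lambda_{-i}\Big(1+\frac1{\lambda k}\Big)\Big)\le\Big(1+\frac1{2\lambda k}\Big)g(\Lambda_{-i}).$$
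Since $\mathrm Eg(\Lambda_{-i})\le D$, these $k$ terms contribute at most $D/(2\lambda)=(\gamma-2\tau)D$.

*Off $\mathcal E_i$.* By (A-4), the remaining contribution is at most $p\,\mathrm E[g(\Lambda)\mathbf 1_{\mathcal E^c}]$. We have $g(\Lambda)\le g(k)\sqrt{1+\Lambda/k}$ and $\mathrm E\Lambda\le\mathrm E\,u^\top M_Su=k$. By the Cauchy–Schwarz inequality, the contribution is at most $p\,g(k)\sqrt{2\pi_k}$.

On $\mathcal E$ we have $\Lambda\ge\lambda k$, so $D\ge(1-\pi_k)\sqrt\lambda\,g(k)\ge g(k)/2$. By (A-6), the remaining contribution is at most $\tau D$. Adding the two contributions and integrating over $x$ in (3.1) proves the lemma. □

# Appendix III

**Derivation of (3.8):** Call a covariate *large* if $\zeta=1$. The number of large covariates in the sample is $N=N_0+N_1$. Here $N_0\sim\mathrm{Bin}(p,a)$ comes from the initial pulls, and $N_1\sim\mathrm{Bin}(n,qa)$ is independent of it.

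Let $\delta\to0$ in (3.3), holding the Gaussian vectors and the labels fixed. If $N\ge p$, then $M_S$ tends to the invertible Gram matrix of the large covariates. If $N<p$, then $\Lambda_S\to0$ for almost every $u$. A current covariate that is not large contributes $O(\delta)$ to (3.1). By dominated convergence,
$$W(q)\to a\,\mathrm E_qf(N).$$
Here $f(l)=0$ for $l<p$, and for $l\ge p$, $f(l)>0$ is the value of $v_{l-p}$ for standard Gaussian covariates.

The likelihood ratio of $N_1$ under $q$ against $1/2$ is
$$(1+\epsilon)^{N_1}\Big(\frac{1-qa}{1-a/2}\Big)^{n-N_1}\ge(1+\epsilon)^{N_1}(1-\epsilon a)^n.$$

Now work under $q=1/2$. The variable $N$ is a sum of independent indicators. The odds of an initial indicator are $(2-a)/(1-a)\le3$ times those of a later one. Exchanging the values of two indicators preserves $N$. So, given $N$, an initial indicator is at most three times as likely to equal one as a later indicator. Thus $\mathrm E[N_0\mid N]\le3pN/n$, and
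$$\mathrm E[N_1\mid N]\ge p(1-3p/n)\qquad\text{on }\{N\ge p\}.$$
Applying Jensen's inequality conditionally on $N$ gives
$$\mathrm E_qf(N)\ge(1-\epsilon a)^n(1+\epsilon)^{p(1-3p/n)}\,\mathrm E_{1/2}f(N),$$
which proves (3.8).

# Appendix IV

**Proof of Lemma 3.8:** The formula of [Craig, 1991] states that, for $y\ge0$,
$$1-\psi(y)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{y^2}{2\sin^2\phi}\Big)\,d\phi .$$
With (3.5) and the Laplace transform of $\chi^2_{j+1}$, this gives
$$F(S,x)=\frac1\pi\int_0^{\pi/2}\Big(1+\frac{\xi^2}{\sigma^2\sin^2\phi}\Big)^{-(j+1)/2}d\phi .$$
The integrand is convex in $j$ and decreases to zero. Hence $v_j$ is concave and increases to $v_\infty$. For $p=1$, this convexity is Lemma 4.2 of [Sykulski, 2009].

The proof of Lemma 3.3 showed that $v_j/\sqrt{2j+1}$ is non-increasing. Put $w_j=(j+1)^{3/2}-j^{3/2}$. Then
$$\frac{w_j}{\sqrt{j+1/2}}=\frac32\int_0^{1/2}\bigg(\sqrt{1+\frac s{j+1/2}}+\sqrt{1-\frac s{j+1/2}}\bigg)ds .$$
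This increases with $j$, since $\sqrt{1+y}+\sqrt{1-y}$ decreases on $[0,1]$. So $v_j/w_j$ is non-increasing. □

**Proof of Lemma 3.9:** Equation (3.9) can be written as
$$R_m=2\sum_{j=0}^{T-1}v_jQ_m(j),\qquad Q_m(j)=\mathbf 1\{j\ge m\}\Pr(m+Z_{T-m}>j).$$
The likelihood ratio
$$\ell(i)=\frac{\Pr(m+Z_{T-m}=i)}{\Pr(Z_T=i)}=2^m\binom im\Big/\binom Tm$$
is non-decreasing in $i$. Hence
$$Q_m(j)/Q_0(j)=\mathbf 1\{j\ge m\}\,\mathrm E[\ell(Z_T)\mid Z_T>j]$$
is non-decreasing in $j$, whereas $v_j/w_j$ is non-increasing. Chebyshev's sum inequality, with weights $w_jQ_0(j)$, gives
$$\frac{R_m}{R_0}=\frac{\sum_jv_jQ_m(j)}{\sum_jv_jQ_0(j)}\le\frac{\sum_jw_jQ_m(j)}{\sum_jw_jQ_0(j)}=\frac{\mathrm E(m+Z_{T-m})^{3/2}-m^{3/2}}{\mathrm EZ_T^{3/2}}.\qquad\square$$
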